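# A Bit-Optimal Deterministic Broadcast Algorithm for Concave Resource Allocation with a Coupling Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m\ge2$ players who divide $K$ units of a resource by broadcasting messages. The marginal values of each player are private, nonincreasing, nonnegative integers of at most $L$ bits. We give a deterministic decentralized algorithm that finds an optimal allocation in $O(\log m\,\log(m+K))$ iterations, solves $O(m\log(2+K/m))$ local subproblems, and broadcasts $O(m\log(2+K/m)+L)$ bits in total. In the standard broadcast model, where silence carries no information, we prove that this number of bits is optimal for deterministic algorithms up to a constant factor, for all $m$, $K$ and $L$. As a consequence, $m$ players holding multisets of polynomial size over $\{1,\dots,n\}$ can compute their joint median with $O(m\log n)$ bits. Chen and Dumitrescu had conjectured that this is impossible, even for three players.

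## 1 Introduction

When several players share a resource but keep their data on their own processors, they must exchange messages to divide the resource optimally. Three costs matter: the number of iterations, the number of local optimization problems solved, and the amount of information transmitted. For one discrete resource with diminishing returns, we determine the last of these for deterministic algorithms while keeping the other two small.

The problem, as formulated by Karabulut, Ahmed and Nemhauser [9], is

$$z=\max\Big\{\sum_{i=1}^m f_i(x_i):\ \sum_{i=1}^m a_i^Tx_i\le K,\ \ x_i\in X_i\subseteq\{0,1\}^{N_i},\ \ i=1,\dots,m\Big\}.\tag{P1}$$

An *allocation* is a vector of nonnegative integers $K_i$ with $\sum_iK_i\le K$. Given an allocation, player $i$ solves

$$z_i(K_i)=\max\{f_i(x_i):\ a_i^Tx_i\le K_i,\ x_i\in X_i\}.\tag{P1$_i$}$$

We assume that the data are integer, that $a_i\ge0$, and that (P1$_i$) is feasible for $K_i=0$. Solving (P1) then amounts to maximizing $\sum_i z_i(K_i)$ over allocations. The subproblem has the *concavity property* if its marginal values $z_i(j)-z_i(j-1)$ are nonincreasing in $j$. Under this property, [9] gives two exact algorithms. CC-Lin takes at most $K$ iterations, and CC-Log takes at most $(\log K)^{\log m}$ iterations on a complete network. Both transmit entire marginal values.

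Let the marginal values be less than $2^L$, take logarithms to base two, and put

$$T=\lceil m\log(2+K/m)\rceil .$$

Under the concavity property, our algorithm CC-Bit finds an optimal allocation in $O(\log m\,\log(m+K))$ iterations, with $O(T)$ subproblem solves and $O(T+L)$ broadcast bits. The precision $L$ is therefore paid for only a constant number of times in the whole execution. We also show that every deterministic algorithm needs $\Omega(T+L)$ bits, however many iterations it uses. For $K\ge m$ and $L\ge2$, randomized algorithms need $\Omega(T)$ bits.

With the concavity property, the problem is to select the $K$ largest entries of $m$ sorted lists, and the literature on selection already improves on [9]. Frederickson and Johnson [4] solve the centralized problem in $O(T)$ time; see also Hochbaum [7]. Broadcasting each value that their algorithm inspects costs $O(TL)$ bits, and we know of no better earlier bound for general $m$, $K$ and $L$. Pivoting on weighted medians, as in Saukas and Song [14], takes few iterations but has every player send values in each of them. Kuhn et al. [10] and Hübschle-Schneider et al. [8] study selection in networks whose messages carry whole values. Table 1 compares the relevant bounds. CC-Bit replaces the product $TL$ by the sum $T+L$, and its iteration bound exceeds that of weighted medians by a factor of $\log m$.

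| Algorithm | Iterations | Bits broadcast |
|---|---|---|
| CC-Lin [9] | $K$ | $O((m+K)L)$ |
| CC-Log [9] | $(\log K)^{\log m}$ | not analyzed |
| Simulation of [4] | $O(T)$ | $O(TL)$ |
| Weighted medians, after [14] | $O(\log(m+K))$ | $O(m(L+\log K)\log(m+K))$ |
| CC-Bit | $O(\log m\,\log(m+K))$ | $O(T+L)$, optimal |

Table 1: Deterministic algorithms under the concavity property. Earlier methods are charged $L$ bits for each value sent.

Bounds of the additive form were known in special cases. For two players, Rodeh's median algorithm [13], which underlies CC-Log, uses $O(\log^2n)$ bits on subsets of $\{1,\dots,n\}$. A protocol of Karchmer [11, Example 1.7] uses $O(\log n)$. Gao et al. [5] find the maximum of $m$ numbers of $L$ bits with $\Theta(m+L)$ one-bit queries, which covers $K=1$. For the median among $m$ players, Chen and Dumitrescu [2] obtain $O(m\log^2n)$ bits. They ask whether $O(\log n)$ is possible for three players and $O(m\log n)$ in general, and they expect both answers to be negative. We show that both are positive.

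Our construction uses several known ideas:

- thinning sorted lists and halving a scale [4, 7];
- the median of medians [1];
- Karchmer's device of maintaining a common prefix of the answer [11];
- search with backtracking under unreliable answers [3];
- a weighting argument in the style of [12].

A recent preprint [15] finds approximate medians by threshold queries. It shows that, with linearly many such queries, the number of rounds must be at least proportional to the bit length of the numbers. We avoid this restriction by having groups of players jointly transmit a word of an error-correcting code.

Section 2 presents CC-Bit and the lower bounds for the item selection version of (P1). Section 3 treats local constraints and the median problem, and Section 4 concludes.

## 2 Distributed Problems with a Cardinality Constraint

We begin with the special case

$$z=\max\Big\{\sum_{i=1}^m w_i^Tx_i:\ \sum_{i=1}^m\mathbf 1^Tx_i\le K,\ \ x_i\in\{0,1\}^{N_i}\Big\},\tag{P2}$$

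where the $w_{ij}$ are integers in $[0,2^L)$. The parameters $m\ge2$, $K\ge1$ and $L\ge1$ are known to everyone. After sorting, and truncating or padding with zeros, player $i$ has exactly $K$ items with values $w_{i1}\ge\dots\ge w_{iK}$.

Communication proceeds in *iterations*. In each iteration, the earlier broadcasts determine who speaks and how many bits each speaker sends, so silence and timing carry no information. A message depends on the sender's data and the earlier broadcasts, and each broadcast bit is counted once. The sequence of all broadcasts is the *transcript*, and anything computable from it is *public*. At the end, player $i$ computes $K_i$ from the transcript and her own data. We also count *evaluations*, meaning inspections of a single $w_{ij}$ by its owner. Other local computation is not counted.

To remove ties, give item $(i,j)$ the *key*

$$(w_{ij}m+i-1)K+(K-j).$$

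The keys are distinct, decrease along each list, and have at most $\Lambda=L+\lceil\log(mK)\rceil$ bits. Let $\tau$ be the $K$th largest key. The items with keys at least $\tau$ are $K$ items of largest value, and they form an initial segment of every list. The lengths of these segments are an optimal allocation, so it suffices to make $\tau$ public.

Our subroutines apply to any *selection instance*. This consists of lists of public lengths, possibly zero, held by different players, together with a rank $k$ between 1 and the total length. The keys are distinct $\Lambda$-bit integers that decrease along each list, and $\tau$ denotes the $k$th largest. Let $c_i(\theta)$ be the number of keys in list $i$ that are at least $\theta$. Then $\tau\ge\theta$ if and only if $\sum_ic_i(\theta)\ge k$. Componentwise, $c(\theta)\ge c(\tau)$ if $\tau\ge\theta$, and $c(\theta)\le c(\tau)$ otherwise. In both cases,

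$$\|c(\theta)-c(\tau)\|_1=\Big|\sum_ic_i(\theta)-k\Big|.\tag{1}$$

### 2.1 Test Algorithm

The first subroutine compares $\tau$ with a public threshold $\theta$ in an instance with $\nu\ge2$ lists. The players maintain a public integer estimate $b$ of $c(\tau)$ and a precision $s$. They describe $c=c(\theta)$ only relative to $b$, and only to precision $s$. If this does not decide the comparison, then (1) shows that they have obtained a better estimate, which they keep for all later tests.

**Algorithm 1** Test($\theta$)

```
Kept between calls: b and s. Initially b = 0, and s is the least
                    number in {1, 2, 4, ...} with 4νs ≥ k.
 1: every player announces whether c_i ≥ b_i
 2: for r = 0, 1, 2, ... do
 3:    every player who has not yet said no in this loop announces
       whether |c_i − b_i| ≥ 2^r s; let n_r players say yes
 4:    if n_r 2^r > 8ν then return "τ ≥ θ" if at least half of these
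       n_r players have c_i ≥ b_i, and "τ < θ" otherwise
 5:    if n_r = 0 then exit the loop
 6: end for
 7: by bisection, make public a vector d with d_i ≤ c_i ≤ d_i + s − 1
 8: while Σ d_i < k ≤ Σ d_i + ν(s − 1) do
 9:    b = d; s = s/2
10:    every player sends one bit to restore d_i ≤ c_i ≤ d_i + s − 1
11: end while
12: return "τ ≥ θ" if Σ d_i ≥ k, and "τ < θ" otherwise
```

**Lemma 1.** *Algorithm 1 answers any $q$ adaptively chosen tests correctly. In total it uses $O(\nu(q+\log(2+k/\nu)))$ bits and evaluations, and $O(q\log\nu+\log(2+k/\nu))$ iterations.*

*Proof.* We first show that

$$\|b-c(\tau)\|_1\le4\nu s\tag{2}$$

always holds. It holds initially because $\|c(\tau)\|_1=k$. If the condition in Line 8 is met, then $s\ge2$, and both $k$ and $\sum_ic_i$ lie between $\sum_id_i$ and $\sum_id_i+\nu s$. By (1),

$$\|d-c(\tau)\|_1\le\|d-c\|_1+\Big|\sum_ic_i-k\Big|\le2\nu s.$$

Hence Line 9 preserves (2).

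If Line 4 returns $\tau\ge\theta$, then $\sum_i(c_i-b_i)^+>4\nu s$. By (2) this rules out $c\le c(\tau)$, so the answer is correct. If it returns $\tau<\theta$, then $\sum_i(b_i-c_i)^+>4\nu s$, which rules out $c\ge c(\tau)$. Line 12 is correct because the condition in Line 8 has failed.

Unless Line 4 returns, $n_r\le8\nu/2^r$. Lines 1–6 therefore use $O(\nu)$ bits and $O(\log\nu)$ iterations. At Line 7, a player who said yes $t_i$ times in the loop has confined $c_i$ to an interval of at most $2^{t_i}s$ integers, so $t_i$ bisection steps suffice. Since $\sum_it_i=\sum_rn_r\le16\nu$ and $t_i=O(\log\nu)$, Line 7 satisfies the same bounds.

Line 9 halves $s$, so the while loop is executed $O(\log(2+k/\nu))$ times over all calls together. Each execution costs $\nu$ bits and one iteration. Finally, every bit sent answers a question of the form "is $c_i\ge j$?", which takes at most one evaluation. □

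### 2.2 Split Algorithm

The second subroutine finds a rough median of privately held numbers. We write the numbers as strings of *letters* of $\beta\ge1$ bits each, ordered lexicographically. The number of letters in a string $p$ is $|p|$.

**Lemma 2.** *Let $\nu\ge2$, $1\le n\le4\nu$ and $1\le\lambda\le\nu$. Suppose that the players hold $n$ strings of $\lambda$ letters, not necessarily distinct, and that the owner of each is public. There is a deterministic algorithm Split that makes public a string $y$ of $\lambda$ letters such that at least $n/128$ of the strings are at most $y$, and at least $n/128$ are at least $y$. It uses $O(\nu\beta)$ bits and $O(\log\nu)$ iterations.*

The proof needs the following lemma. Its case $r=H$ is due to Gao et al. [5].

**Lemma 3.** *The $r$th smallest value $\mu$ of unknown integers $v_1,\dots,v_H\in\{0,\dots,M-1\}$ can be found with $O(H+\log M)$ three-way comparisons, each between one $v_h$ and a chosen integer.*

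*Proof.* Call $h$ *undecided at* $t$ if the answers so far do not determine how $v_h$ compares with $t$. The points at which $h$ is undecided form an interval. We maintain an interval of candidates containing $\mu$. A candidate at which $j$ indices are undecided has weight $2^j$. The total weight $W$ starts at no more than $M2^H$ and is always at least 1. It suffices to give a step that uses at most one comparison and either finds $\mu$ or lowers $W$ by at least $W/12$.

Let $a$ be the least candidate such that the candidates at most $a$ weigh at least $W/3$. Let $b$ be the greatest candidate such that those at least $b$ weigh at least $W/3$. The candidates below $a$ weigh less than $W/3$, as do those above $b$. Thus $a\le b$, and $[a,b]$ weighs more than $W/3$.

Suppose that some $h$ is undecided at both $a$ and $b$. Compare $v_h$ with a weighted median $t$ of $[a,b]$. Afterwards $h$ is decided throughout $[a,t]$ or throughout $[t,b]$. Weights totalling at least $W/6$ are halved, as required.

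Suppose that there is no such $h$. If $a=b$, we know how every $v_h$, and hence $\mu$, compares with $a$. We either find $\mu=a$ or discard weight at least $W/3$. If $a<b$, then every $v_h$ is known to exceed $a$ or known to be less than $b$. If at least $r$ of them are known to be less than $b$, then $\mu<b$. Otherwise at least $H-r+1$ exceed $a$, and $\mu>a$. Again we discard weight at least $W/3$. □

*Proof of Lemma 2.* Let $y^-$ and $y^+$ be the $\lceil n/128\rceil$th smallest and the $\lceil n/128\rceil$th largest string, and let $\zeta$ be their longest common prefix. These objects are not known to the players. Every string between $y^-$ and $y^+$ begins with $\zeta$, so fewer than $n/64$ of the given strings do not. We construct a small public set that contains $\zeta$ and then use it to find $y$.

*Groups.* Put

$$D=\lceil\log(\nu/\log\nu)\rceil,\qquad g=8\cdot2^D,\qquad H=2\big(\lceil\nu/2^D\rceil+D+1\big).$$

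Then $H=O(\log\nu)$, $g=O(\nu/\log\nu)$ and $Hg\ge n$. Form $H$ groups of $g$ seats, and fill the seats cyclically with the $n$ strings. Each string occupies at most $2Hg/n$ seats, and its owner speaks for them. Call a group *reliable* if at least $7g/8$ of its seats hold strings beginning with $\zeta$. Fewer than $Hg/32$ seats hold other strings, so fewer than $H/4$ groups are unreliable.

*Probes.* A Hamming ball of radius $g/4$ in $\{0,1\}^g$ has at most $2^{7g/8}$ points, because the binary entropy of $1/4$ is less than $7/8$. Greedy selection [6] therefore gives $2^{g/8}$ words at pairwise distance more than $g/4$. Apply this code separately to each of the $\beta$ bit positions of a letter. This encodes $2^D$ letters as $g$ letters, and nearest-word decoding corrects any $g/8$ wrong letters.

For a public string $p$ and $0\le t\le2^D$, a group performs Probe$(p,t)$ as follows. If $|p|+t>\lambda$, the probe fails. Otherwise:

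1. Each seat takes letters $|p|+1,\dots,|p|+t$ of its own string, pads them with zeros to length $2^D$, and encodes them. The $j$th seat broadcasts the $j$th letter of its own codeword.
2. Everyone decodes the $g$ broadcast letters, breaking ties by a fixed rule. Let $p'$ be $p$ followed by the first $t$ decoded letters.
3. Each seat announces whether its string begins with $p'$. If at least $7g/8$ do, the probe *succeeds* and returns $p'$. Otherwise it fails.

A probe takes at most two iterations and $g(\beta+1)$ bits.

*The search.* The players keep a public stack of states $(p,d)$ with $d\in\{0,\dots,D,\infty\}$. Initially it holds only the state with $p$ empty and $d=\infty$. Each of the $H$ groups in turn performs one step.

The group first *checks* the top state $(p,d)$. The check passes if Probe$(p,0)$ succeeds and, when $d<\infty$, Probe$(p,2^d)$ fails. If the check does not pass, the state is popped. This never happens to the initial state. If the check passes, the group pushes one state:

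- if $d=\infty$, it pushes $(p',\infty)$ if Probe$(p,2^D)$ returns $p'$, and $(p,D)$ if that probe fails;
- if $1\le d\le D$, it pushes $(p',d-1)$ if Probe$(p,2^{d-1})$ returns $p'$, and $(p,d-1)$ if that probe fails;
- if $d=0$, it pushes another copy of $(p,0)$.

The search costs $O(Hg\beta)=O(\nu\beta)$ bits and $O(\log\nu)$ iterations. Let $P$ be the set of all prefixes of strings returned by successful probes. It contains the empty string and every $p$ on the stack, and $|P|\le1+3H\lambda$.

We claim that $\zeta\in P$. Suppose not. If a probe by a reliable group returns $p'$, then some seat holds a string beginning with both $p'$ and $\zeta$. Since $\zeta\notin P$, the string $p'$ must be a prefix of $\zeta$. Conversely, suppose that $p$ is a prefix of $\zeta$ and $|p|+t\le|\zeta|$. Then at least $7g/8$ seats of a reliable group use the same codeword, the decoding is correct, and the probe succeeds. Hence, for a reliable group,

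$$\text{Probe}(p,t)\text{ succeeds}\iff p\text{ is a prefix of }\zeta\text{ and }|p|+t\le|\zeta|,\tag{3}$$

and any returned string is a prefix of $\zeta$.

Call $(p,d)$ *true* if $p$ is a prefix of $\zeta$ and $|\zeta|<|p|+2^d$, and *false* otherwise. By (3), a reliable group pops the top state if it is false, and pushes a true state if it is true. Let $\Phi$ be the number of true states on the stack minus the number of false ones. Initially $\Phi=1$. A reliable group increases $\Phi$ by one, and any other group decreases it by at most one. The final stack thus has more than $H/2$ true states.

By the rules for pushing, a stack has at most $\lambda/2^D+1$ states with $d=\infty$ and at most $D$ states with $1\le d\le D$. Together these are at most $H/2$. So some true state has $d=0$. Its string is $\zeta$, which contradicts $\zeta\notin P$ and proves the claim.

*Classes.* For any string $\xi$ of length $\lambda$, let $\pi(\xi)$ be its shortest prefix outside $P$, or $\xi$ itself if $\xi\in P$. The strings with a given value of $\pi$ are exactly the strings with that prefix. They form an interval, which we call a *class*. There are at most $|P|2^\beta$ classes. We have the following property:

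$$\text{a class that contains both }y^-\text{ and }y^+\text{ has only one element.}\tag{4}$$

Indeed, if $y^-=y^+$, then this string is $\zeta\in P$ and is alone in its class. Otherwise $\pi(y^-)$ is longer than $\zeta$, so it is not a prefix of $y^+$.

Number the classes $0,1,\dots$ in increasing order. Write the class number of $\xi$ as $v(\xi)2^\beta+\rho(\xi)$, where $0\le\rho(\xi)<2^\beta$ and $0\le v(\xi)<|P|$.

*Finding $y$.* Let $v_h$ be the $(g/2)$th smallest value of $v$ over the seats of group $h$. Comparing $v_h$ with a public integer takes one iteration and $2g$ bits. By Lemma 3, the $(H/2)$th smallest value $\mu$ of $v_1,\dots,v_H$ can be found in $O(\log\nu)$ iterations with $O(\nu)$ bits. At least $Hg/4$ seats, and hence at least $n/8$ strings, have $v\le\mu$. The same holds for $v\ge\mu$.

For every string, its owner now announces how $v$ compares with $\mu$, and also announces $\rho$ if $v=\mu$. This takes $O(\nu\beta)$ bits. Everyone can then compute the least $t\ge\mu2^\beta$ such that at least $n/8$ strings have class number at most $t$, because this $t$ is less than $(\mu+1)2^\beta$. At least $n/8$ strings also have class number at least $t$. For $t=\mu2^\beta$ this follows from the choice of $\mu$, and otherwise it follows from the minimality of $t$.

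Let $J$ be class number $t$. If $\max J\le y^+$, then $y=\max J$ satisfies the lemma. If $\min J\ge y^-$, then $y=\min J$ does. By (4), one of these cases occurs. The owners announce how their strings compare with both endpoints of $J$, and an endpoint that satisfies the lemma is chosen. □

### 2.3 CC-Bit Algorithm

We now combine the two subroutines. Fix a number $Q$, put $\beta=\lceil\Lambda/Q\rceil$, and write every key as exactly $Q$ letters, using leading zeros.

The players maintain a public prefix $p$ of $\tau$ and public bounds $l_i,u_i$. In list $i$, the keys in positions up to $l_i$ are known to exceed $\tau$, and those in positions beyond $u_i$ are known to be less than $\tau$. The remaining items are *open*, and a list with an open item is *live*. Let $N$ be the current number of open items and $n$ the current number of live lists. To *close* item $(i,j)$, we raise $l_i$ to at least $j$ if its key exceeds $\tau$, and lower $u_i$ to at most $j-1$ if its key is less than $\tau$. The item with key $\tau$ is never closed. It has rank $k-\sum_il_i$ among the open items.

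The work is divided into *runs*. A run has a parameter $\nu$ with $2\le\nu\le m$, and starts when at most $\nu$ lists are live. All its tests use one copy of Algorithm 1, initialized on the items that are open at its start and padded with empty lists to $\nu$ lists. A run consists of calls to Algorithm 2, which works on the next $\nu$ letters after $p$. Either those letters are appended to $p$ permanently, or a fixed fraction of a sample is closed.

**Algorithm 2** Prune($S$)

```
Input: a public nonempty set S of at most 4ν open items
1: loop
2:    for each item of S, announce how its first |p| letters compare
      with p; let S' be the items whose keys begin with p
3:    if |S'| ≤ |S|/2 then close the items of S \ S' and return
4:    λ = min{ν, Q − |p|}; the window of a key is its letters
      |p|+1, ..., |p|+λ
5:    y = Split(windows of S'); announce how each compares with y
6:    with two tests, compare the window of τ with y
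7:    if it is larger, close the items of S' with window ≤ y and return
8:    if it is smaller, close the items of S' with window ≥ y and return
9:    append y to p; if |p| = Q then report τ = p and return
```

The thresholds in Line 6 are the least $Q$-letter number beginning with $py$, and one more than the greatest such number.

We use two kinds of sample. The *head sample* consists of the first open item of each live list. For the *balanced sample*, put $h=\max\{1,\lfloor N/(2\nu)\rfloor\}$. Cut the open part of each list into blocks of $h$ consecutive items, leaving fewer than $h$ over, and take the $\lceil h/2\rceil$th item of each block.

Algorithm 3 handles ranks up to $m$. Algorithm 4 reduces the general problem to at most two such instances and one further run. Following the naming in [9], we call it CC-Bit.

**Algorithm 3** Small

```
Input: a selection instance with m lists and rank k ≤ m
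Output: τ, returned as soon as Prune reports it
1: Q = m; p = empty; l_i = 0; u_i = min{k, length of list i}
2: while n > m/log m do
3:    start a run with ν = n
4:    while n > max{ν/2, m/log m} do Prune(head sample)
5: end while
6: start a run with ν = ⌈m/log m⌉
7: loop Prune(balanced sample)
```

**Algorithm 4** CC-Bit

```
Input: player index i, total resource K
Output: resource allocation K_i
1: if K ≤ m then τ = Small(all lists, K) and go to Line 8
2: s = ⌈K/m⌉; σ = Small(lists thinned to positions s, 2s, ..., ⌈K/s⌉ as rank)
3: announce k_i, the number of keys ≥ σ in thinned list i
4: Q = T; p = empty; l_i = 0; u_i = min{K, (k_i + 1)s − 1}
5: start a run with ν = m on the original lists, with rank K
6: while N > m and τ is not reported do Prune(balanced sample)
7: if τ is not reported then τ = Small(open items, K − Σ l_i)
8: return K_i = c_i(τ)
```

The counts in Lines 3 and 8 are found by doubling followed by bisection. This determines a count $c$ with $O(\log(2+c))$ questions of the form "is $c\ge j$?". In Line 3 the answers are broadcast, with all players working in parallel. Line 8 needs no communication.

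#### 2.3.1 Convergence and Optimality

**Theorem 1.** *Algorithm 4 applied to (P2) makes $\tau$ public and outputs an optimal allocation in $O(\log m\,\log(m+K))$ iterations. Summed over all players, it uses $O(m\log(2+K/m))$ evaluations and broadcasts $O(m\log(2+K/m)+L)$ bits.*

We prove three lemmas first. A *pass* is one execution of the loop body of Algorithm 2.

**Lemma 4.** *A call to Prune closes items correctly, and either reports $\tau$ or closes at least $|S|/256$ items of $S$. Every pass other than the last of its call appends exactly $\nu$ letters to $p$. A run with $q$ passes uses*

- *$O(\nu(q\beta+\log(2+k/\nu)))$ bits,*
- *$O(\nu(q+\log(2+k/\nu)))$ evaluations, and*
- *$O(q\log\nu+\log(2+k/\nu))$ iterations.*

*Proof.* Line 9 is reached only if the window of $\tau$ equals $y$, so $p$ remains a prefix of $\tau$. Consequently, each item closed in Line 3, 7 or 8 has a key that differs from $\tau$ in a known direction. Line 3 closes at least $|S|/2$ items. By Lemma 2, Line 7 or 8 closes at least $|S'|/128\ge|S|/256$ items. A pass is followed by another only if it extends $p$ without completing it, and then $\lambda=\nu$.

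Apart from its two tests, a pass uses at most $4\nu$ evaluations and, by Lemma 2, $O(\nu\beta)$ bits and $O(\log\nu)$ iterations. Lemma 1 bounds the cost of the at most $2q$ tests, whose instance has rank at most $k$. □

**Lemma 5.** *The balanced sample has between $1$ and $4\nu$ items. A call to Prune on it either reports $\tau$ or closes at least $N/1024$ items.*

*Proof.* At most $\nu(h-1)\le N/2$ open items are left out of the blocks. The number of blocks is therefore at least $N/(2h)>0$ and at most $N/h\le4\nu$. Closing the sampled item of a block, in either direction, closes at least $h/2$ items of that block. By Lemma 4, the number of items closed is at least

$$\frac1{256}\cdot\frac N{2h}\cdot\frac h2=\frac N{1024}.\qquad□$$

**Lemma 6.** *Algorithm 3 finds $\tau$ with $O(m+\Lambda)$ bits, $O(m)$ evaluations and $O(\log^2m)$ iterations.*

*Proof.* The initial bounds are valid, since an item beyond position $k$ is preceded by $k$ larger keys.

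Consider the quantity $n+k-\sum_il_i$, which is positive and at most $2m$. Closing the first open item of a list either increases $l_i$ or leaves the list without open items. By Lemma 4, each call in Line 4 that does not report $\tau$ lowers this quantity by at least $n/256\ge\nu/512$. The sum of $\nu$ over the calls in Line 4 is thus $O(m)$.

At Line 6 we have $N\le m^2$, and $N\ge1$ always holds. By Lemma 5, Line 7 reports $\tau$ within $O(\log m)$ calls. The sum of $\nu$ over these calls is also $O(m)$.

By Lemma 4, the sum of $\nu$ over all passes that are not the last of their call is at most $Q=m$. Altogether,

$$\sum_{\text{passes}}\nu=O(m).\tag{5}$$

Since $\nu\ge m/\log m$ in every run, there are $O(\log m)$ passes.

The successive runs started in Line 3 have parameters $\nu_t\le m/2^t$ for $t=0,1,\dots$. There are thus $O(\log m)$ runs. The function $x\log(2+m/x)$ is increasing, so, including the run of Line 6,

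$$\sum_{\text{runs}}\nu\log(2+k/\nu)\le m\log3+\sum_{t\ge0}\frac m{2^t}\log(2+2^t)=O(m).\tag{6}$$

Summing the bounds of Lemma 4 and using (5) and (6) gives $O(m\beta)=O(m+\Lambda)$ bits, $O(m)$ evaluations and $O(\log^2m)$ iterations. □

*Proof of Theorem 1.* Since $\log(mK)\le2\log m+\log(2+K/m)$, we have $\Lambda=O(L+T)$. Once $\tau$ is public, Line 8 returns an optimal allocation. By concavity of the logarithm, that line uses $O(\sum_i\log(2+K_i))=O(T)$ evaluations. For $K\le m$, the theorem now follows from Lemma 6.

Let $K>m$ and put $k=\lceil K/s\rceil$. Then $k\le m$, and each of the $m$ thinned lists is nonempty, so Lemma 6 applies to Line 2. We have $\sum_ik_i=k$, so Line 3 takes $O(m)$ bits and evaluations and $O(\log m)$ iterations.

The first $k_is$ keys of list $i$ are at least $\sigma$. There are $ks\ge K$ such keys in total, and hence $\tau\ge\sigma$. Any key in position $(k_i+1)s$ or later is less than $\sigma$. The bounds in Line 4 are therefore valid, and they leave

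$$N\le(k+m)s\le2ms\le4K$$

open items.

By Lemma 5, Line 6 makes $O(\log(4K/m))=O(T/m)$ calls. By Lemma 4, at most $Q/m=T/m$ passes are not the last of their call. The run thus has $O(T/m)$ passes. It uses $O(T\beta)=O(T+\Lambda)$ bits, $O(T)$ evaluations and $O(\log m\,\log(2+K/m))$ iterations.

If Small is called in Line 7, then $\tau$ has rank $K-\sum_il_i\le N\le m$ among the open items, so Lemma 6 applies again. Adding the costs gives $O(T+L)$ bits, $O(T)$ evaluations and

$$O\big(\log^2m+\log m\,\log(2+K/m)\big)=O(\log m\,\log(m+K))$$

iterations. □

#### 2.3.2 Communication Complexity

The following lower bounds place no restriction on iterations or evaluations. They require only that each player learn her own share.

**Theorem 2.** *Suppose that an algorithm for (P2) broadcasts at most $B$ bits in every execution.*

*(a) If it is deterministic and always outputs an optimal allocation, then for all $m\ge2$, $K\ge1$ and $L\ge1$,*

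$$B\ge\tfrac15\big(m\log(2+K/m)+L\big).$$

*(b) Let $K\ge m$ and $L\ge2$. If it is randomized, possibly with shared randomness, and outputs an optimal allocation with probability at least $2/3$ on every input, then $B\ge\frac1{12}m\log(2+K/m)$.*

*Proof.* We use two standard facts about deterministic algorithms [11]. There are at most $2^B$ transcripts. If two inputs produce the same transcript, then so does any input in which each player's data are taken from one of the two, and each player's output is unchanged.

(a) We prove three inequalities.

First, for $0\le t<2^L$, let $I_t$ be the input in which all items of players 1 and 2 have value $t$ and all other items have value 0. Suppose that $I_t$ and $I_{t'}$ share a transcript, where $t<t'$. Take the data of player 1 from $I_{t'}$ and all other data from $I_t$. On this input player 1 must output $K$, so she outputs $K$ on $I_{t'}$. By symmetry so does player 2, which is infeasible. Hence $B\ge L$.

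Second, for nonnegative integers $k_1,\dots,k_m$ with sum $K$, give player $i$ exactly $k_i$ items of value 1 and let the rest have value 0. The only optimal allocation is $K_i=k_i$. Suppose that two distinct vectors $k$ and $k'$ share a transcript, and choose $i$ with $k_i>k'_i$. Taking player $i$ from $k$ and the others from $k'$ produces outputs whose sum exceeds $K$. Hence

$$B\ge\log\binom{K+m-1}{m-1}\ge(m-1)\log(1+K/m).$$

Third, suppose that two players never speak on the all-zero input. Changing their data does not change the transcript. If exactly one of them is given $K$ items of value 1, she must output $K$. If both are given such items, both therefore output $K$, which is infeasible. Hence $B\ge m-1$.

Since $m\log(2+K/m)\le2(m-1)(1+\log(1+K/m))$, the three inequalities imply (a).

(b) Put $h=\lfloor K/m\rfloor\ge1$. All items of player 1 have value 1. Player $i\ge2$ has $k_i$ items of value 2 and the rest of value 0, where the $k_i$ are independent and uniform on $\{0,\dots,h\}$. Player 1 must output $K-\sum_{i\ge2}k_i$. Fix the random choices so that the algorithm is correct on at least $2/3$ of these inputs.

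The inputs with a given transcript form a product set, on which the output of player 1 is constant. If this set has more than one element, then one of its factors has at least two, and the output is correct on at most half of the set. At least one third of the inputs must therefore have a transcript of their own. This gives $2^B\ge(h+1)^{m-1}/3$ and $B\ge1$. Thus

$$3B\ge B+\log3\ge(m-1)\log(h+1).$$

The claim follows from $m-1\ge m/2$ and $(h+1)^2\ge h+3\ge2+K/m$. □

By Theorems 1 and 2, the deterministic communication complexity of (P2) is $\Theta(m\log(2+K/m)+L)$. When $K\ge m$ and $2\le L=O(T)$, randomization saves at most a constant factor.

## 3 Generalizing the Problem Structure

### 3.1 Accommodating Local Constraints

The reduction of [9], which treats marginal values as items, carries our results over to (P1).

**Theorem 3.** *Under the assumptions of Section 1, suppose that every (P1$_i$) has the concavity property and marginal values less than $2^L$. Then CC-Bit finds an optimal allocation for (P1) in $O(\log m\,\log(m+K))$ iterations, with $O(T)$ subproblem solves and $O(T+L)$ broadcast bits. Every deterministic algorithm for this class of problems needs $\Omega(T+L)$ bits in the worst case.*

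*Proof.* Put $w_{ij}=z_i(j)-z_i(j-1)$ for $j=1,\dots,K$. These are integers in $[0,2^L)$, they are nonincreasing in $j$, and

$$\sum_iz_i(K_i)=\sum_iz_i(0)+\sum_i\sum_{j\le K_i}w_{ij}.$$

The optimal allocations are therefore those of (P2) with values $w_{ij}$. The lists are already sorted and need not be constructed, since each evaluation can be made by solving (P1$_i$) twice. Theorem 1 gives the upper bounds. The class contains (P2), so Theorem 2 gives the lower bound. □

Theorem 3 covers the examples with the concavity property collected in [9]. These include linear objectives over matroids, matchings and matroid intersections, coupled by a cardinality constraint.

### 3.2 Distributed Medians

Because CC-Bit makes $\tau$ public, it also computes order statistics.

**Corollary 1.** *(a) Let $n\ge2$, and let each of $m$ players hold a multiset of at most $n^{O(1)}$ elements of $\{1,\dots,n\}$, not all empty. The median of the multiset union can be computed deterministically with $O(m\log n)$ broadcast bits.*

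*(b) If each player holds one $L$-bit number, then the number of any prescribed rank can be computed deterministically with $O(m+L)$ broadcast bits in $O(\log^2m)$ iterations.*

*Proof.* For (a), the players announce the sizes of their multisets with $O(m\log n)$ bits. This determines the rank $K$ of the median, counted from the top, and $K/m\le n^{O(1)}$. They run CC-Bit with $L=\lceil\log(n+1)\rceil$, and the median is $\lfloor\tau/(mK)\rfloor$. By Theorem 1 the cost is $O(m\log n)$. For (b), apply Theorem 1 with $K\le m$ equal to the prescribed rank. □

Part (a) answers both questions of Chen and Dumitrescu [2, Section 5] on exact multiparty medians in the affirmative.

## 4 Conclusions

For a single resource with nonincreasing $L$-bit marginal values, $\Theta(m\log(2+K/m)+L)$ broadcast bits are necessary and sufficient to find an optimal allocation deterministically. CC-Bit attains this bound in $O(\log m\,\log(m+K))$ iterations. Its number of subproblem solves matches the bound for the centralized algorithm of [4].

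We do not claim that the iteration bound is optimal. It remains open whether the same number of bits can be achieved in $O(\log(m+K))$ iterations. We have also not determined the randomized communication complexity when $K<m$ or when $L$ is much larger than $m\log(2+K/m)$.
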